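# The Price of Forbidding Overlapping Patterns in Structured Inference on Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured inference saves time by eliminating the variables of a repeated pattern once and reusing the result. Torti, Gonzales and Wuillemin search for such patterns under the rule that their occurrences be disjoint, and prove that the best choice is NP-hard to find on chains. We determine how much can be gained by dropping this rule. We use their operation count, with patterns that are not nested, on chains of $n$ single-attribute instances with a common domain size. If occurrences may overlap and the overlaps are divided out by inverse tables, the largest possible gain is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. If overlaps are corrected free of charge, it is $\Theta(\log\log n)$. Both lower bounds are unconditional and hold with two classes, for every fixed domain size. For the same chains, we also give a randomized polynomial-time algorithm that selects disjoint patterns with expected cost $O(\log\log n)$ times the optimum.

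*Keywords:* Probabilistic Relational Models; structured inference; pattern mining; lower bounds; 1-level grammars.

## 1. Introduction

A Probabilistic Relational Model (PRM) builds a large Bayesian network from instances of a few classes. Structured inference [2] eliminates the inner attributes of each class once and shares the result among its instances. Torti, Gonzales and Wuillemin [1] extend this sharing by turning repeated combinations of instances into new *dynamic classes*. They prove that choosing these classes optimally is NP-hard, already on chains, and they propose a mining heuristic.

One constraint shapes their whole method. Their Rule 1 forbids two substituted occurrences to have an instance in common, since its table would be counted twice. The rule is sufficient for correctness, but it is not necessary. On a chain, the table of a pattern is a matrix product, and occurrences of $uz$ and $zv$ that overlap in $z$ can be combined as

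$$M_{uzv}=M_{uz}\,M_z^{-1}\,M_{zv}$$

whenever $M_z$ is invertible. A pattern can then serve in contexts that would otherwise require many truncated versions of it.

This paper measures what that freedom is worth on chains. The gain is unbounded, and its exact order is the inverse Ackermann function. An ideal method that repairs overlaps at no cost would gain a factor of exact order $\log\log n$. Our upper bounds turn overlapping solutions into disjoint ones efficiently, which leads to an $O(\log\log n)$-approximation for the chain case of the problem in [1].

Several lines of work are close to ours. Lifshits et al. [3] use repeated substrings to accelerate hidden Markov models. Up to a weight, pattern discovery on chains is the smallest 1-level grammar problem, which Casel et al. [4] proved NP-hard over fixed alphabets. Logarithmic approximations are classical for grammars of unrestricted depth [5]. Our algorithm also applies to 1-level grammars, for which we know of no earlier $O(\log\log n)$ guarantee. In tokenisation, Ion et al. [6] show that forbidding overlaps loses a sharp factor 2 in *savings*, which does not bound the ratio of the remaining *costs*. Bastan et al. [7] compute an overlapping cover and then cut it into a segmentation. Both papers count dictionary words, whereas inference pays for their lengths.

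The inverse Ackermann function governs range products without inverses [8, 9], and our upper bound uses a weighted form of those shortcuts. The lower bounds for range products do not directly apply here, because a pattern is charged by its length and may be reused wherever it occurs. Bukh, van Hintum and Keevash [10] show that removing negative numbers from an additive 2-basis costs a logarithmic factor in cardinality, and we borrow their dyadic rounding. We also use Jeż's recompression [11] in the restricted form of [12], with a variant of the popped sequences of [13].

Section 2 describes chain PRMs and Section 3 introduces overlaps. Section 4 states the bounds on the price of Rule 1, and Section 5 presents the algorithm. Section 6 concludes. The proofs are collected in Section 7.

## 2. Description of Chain PRMs

We consider the family of systems on which [1] proves NP-hardness.

**Definition 1 (Chain).** *Let $H\ge2$, and fix an interface with one attribute of domain size $H$. Each class $a$ implements this interface, has no other attribute, and has one reference slot over the interface. Its conditional probability table is an $H\times H$ matrix $M_a$. A* chain *is a sequence of $n$ instances, each referring to the previous one. We identify it with the word $T$ formed by their classes.*

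A root precedes the chain and a queried instance follows it. Neither takes part in patterns. As in [1], an instance with evidence can be regarded as belonging to a separate class.

The *cut points* of $T$ are $0,\dots,n$. The *interval* $[p,q]$ consists of letters $p+1,\dots,q$ and *spells* the word $T[p,q]$. It is an *occurrence* of that word, and its *interior* consists of the cut points $p<x<q$. Two intervals *overlap* if they share a letter. Logarithms are in base 2, and $n\ge16$ in upper bounds.

## 3. Structured Inference with Overlaps

A connected pattern is a word $w$. Its table $M_w$ is the product of the tables of its letters. In the count of [1, Section 8], computing $M_w$ at class level takes $(|w|-1)H^3$ operations, and each use at instance level takes $H^2$. We divide by $H^2$ and, at the expense of a factor of at most 2, replace $|w|-1$ by $|w|$.

**Definition 2 (Dictionary, cost).** *The* dictionary *$D$ of a list of $m$ intervals is the set of words of length at least 2 that they spell. With $\|D\|=\sum_{w\in D}|w|$, the* cost *of the list is $H\|D\|+m$.*

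**Definition 3 (Tiling, walk, cover).**

- *A* tiling *is a list of intervals, called tiles, that contains each letter of $T$ exactly once.*
- *A* walk *is a sequence of cut points $0=p_0,p_1,\dots,p_m=n$, not necessarily increasing. Its intervals are those between consecutive points.*
- *A* cover *is a list of intervals that contains each letter at least once.*

*The least costs are denoted by $\mathrm{Tile}(T)$, $\mathrm{Walk}(T)$ and $\mathrm{Cover}(T)$.*

Tilings are the substitutions allowed by Rule 1.

A walk is an exact inference procedure when the tables are invertible. A forward step over $w$ multiplies the current message by $M_w$, and a backward step multiplies it by $M_w^{-1}$. Inversion takes $O(H^3)$ operations per word, which we do not charge. This only strengthens our upper bound. In our lower bound every inverted word is in the dictionary, so charging for it changes only a constant.

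A cover pays for its patterns and their occurrences, and nothing for repairing double counting. It therefore gives a lower bound for every method of repair. Clearly

$$\mathrm{Cover}(T)\le\mathrm{Walk}(T)\le\mathrm{Tile}(T).$$

## 4. The Price of Rule 1

Define $A_0(d)=d+1$ and $A_{k+1}(d)=A_k^{(d+1)}(d)$, where the superscript denotes iteration. Let $\alpha(n)$ be the least $k\ge1$ with $A_k(1)\ge n$. The constants in all upper bounds are independent of $H$ and of the number of classes.

**Proposition 1 (Dividing out overlaps).**

1. *For all $H\ge2$ and $k\ge1$, some chain $T$ over two classes, of length at most $H\cdot A_{2k+5}(1)$, satisfies $\mathrm{Tile}(T)\ge\frac{k}{16}\mathrm{Walk}(T)$.*
2. *Every chain $T$ of length $n$ satisfies $\mathrm{Tile}(T)=O(\alpha(n))\cdot\mathrm{Walk}(T)$.*

*Thus, for fixed $H$, the largest ratio on chains of length at most $n$ is $\Theta(\alpha(n))$.*

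The example uses one long word that overlaps itself at many scales. A walk crosses two overlapping copies in three steps, whatever the scale. A tiling with a small dictionary has too few long words to suit all the scales, so it must approach the overlap through tiles of decreasing length.

**Proposition 2 (Free overlaps).**

1. *For all $H\ge2$ and $k\ge1$, some chain $T$ over two classes, of length at most $4H(3k)^{2\cdot3^{k+1}}$, satisfies $\mathrm{Tile}(T)\ge\frac{k}{10}\mathrm{Cover}(T)$.*
2. *Every chain $T$ of length $n$ satisfies $\mathrm{Tile}(T)=O(\log\log n)\cdot\mathrm{Cover}(T)$.*

*Thus, for fixed $H$, the largest ratio on chains of length at most $n$ is $\Theta(\log\log n)$.*

The two rates differ because of periodic parts of the chain. Two occurrences of $a^N$ cover $a^\ell$ for every $N<\ell\le2N$, whereas a walk must account for the exact value of $\ell$.

## 5. An Approximate Algorithm

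By Proposition 2, an algorithm may ignore Rule 1 at first and restore it afterwards. We begin with a linear program that has a variable $x_I\ge0$ for each interval $I$ and a variable $y_w\ge0$ for each factor $w$ of $T$:

$$
\begin{aligned}
\text{minimize}\quad & H\sum_{|w|\ge2}|w|\,y_w+\sum_I x_I\\
\text{subject to}\quad & \sum_{I\ni i}x_I=1 &&\text{for each letter position } i,\\
&\sum_{I\ni i,\ I\text{ spells }w}x_I\le y_w &&\text{for each } i \text{ and } w.
\end{aligned}\tag{LP}
$$

Every tiling gives a feasible solution of the same cost. Algorithm 1 rounds the program by sampling and then repairing, as is common for covering problems [14]. Its *cells*, defined in Section 7.5, cover any given interval, and their expected number per interval is $O(\log n)$.

**Algorithm 1: Selecting disjoint patterns on a chain.**

1. Solve (LP). Put weight $x_I$ on both endpoints of each interval $I$.
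2. Cut $T$ greedily, from left to right, into longest *stretches* whose interiors have weight at most $1/2$.
3. Start with $D_1=\emptyset$. Examine the cells of length at least 2 of all stretches, longest first. If a cell lies in no occurrence of a word of $D_1$, add its word to $D_1$.
4. Put each $w$ with $|w|\ge2$ in $D_2$, independently, with probability $\min(1,2y_w\ln\ln n)$.
5. Cover each stretch by one occurrence of a word of $D_2$ if possible. Otherwise cover each of its cells by an occurrence of a word of $D_1$ or by a single letter.
6. Convert this cover into a tiling by Lemma 6.

**Proposition 3.** *On a chain of length $n$, Algorithm 1 runs in polynomial time and returns a tiling whose expected cost is $O(\log\log n)$ times the value of (LP), and hence $O(\log\log n)\cdot\mathrm{Tile}(T)$. For fixed $H$, the integrality gap of (LP) is $\Theta(\log\log n)$.*

The proof also works with weight $H=1$, where the objective is the size of a 1-level grammar.

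## 6. Conclusion

On chains with a common domain size, and in the operation count of [1], Rule 1 costs an unbounded but very small factor. Division can recover a factor $\Theta(\alpha(n))$, and no treatment of overlaps can recover more than $O(\log\log n)$. A larger gain on these systems requires some other change, such as nested classes.

Two questions remain open. Our bounds do not cover branching skeletons or varying domain sizes. The integrality gap also does not exclude a better approximation by another method.

## 7. Appendix: proofs

### 7.1. Proof of Proposition 1, lower bound

**1. A word that reveals its alignment.** Let $F$ be the period-doubling word: its $p$-th letter, for $p\ge1$, is the parity of the exponent of 2 in $p$. Let $r$ be a power of 2. If a word $v$ of length $2r$ starts in $F$ at cut points $p$ and $q$, then $p\equiv q\pmod r$.

Indeed, suppose that $q-p$ is an odd multiple of $2^s<r$. One of the integers $p+1,\dots,p+2r$ is congruent to $2^{s+1}$ modulo $2^{s+2}$. Its exponent is $s+1$, and adding $q-p$ changes the exponent to $s$. The two occurrences then differ, a contradiction. We write $\varphi(v)$ for the common residue modulo $r$.

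Let $Z_j$ be the prefix of $F$ of length $2^j-1$. For $j<J$ it is also a suffix of $Z_J$. Put $N=2^J$. Let $Y_j$ consist of two copies of $Z_J$ that overlap in $Z_j$. These copies occupy

$$[0,\,N-1]\qquad\text{and}\qquad[N-2^j,\,2N-2^j-1].$$

Suppose $r$ divides $N$. A window $[g,g+2r]$ of $Y_j$ has $\varphi\equiv g$ if it lies in the first copy, and $\varphi\equiv g+2^j$ if it lies in the second.

**2. The chain.** We build an ordered tree of height $k$. A node of height $h$ has a *start* $a$ and *owns* the integers from $a$ to $E_h(a)-1$. For leaves, $E_0(a)=a+3$. An internal node has $4^a$ children, which own consecutive ranges beginning at $a+5$. Thus

$$E_{h+1}(a)=E_h^{(4^a)}(a+5).$$

The root starts at $k+5$, and we set $J=E_k(k+5)$. A node with start $a$ has *radius* $2^{J-a}$. A leaf with start $a$ has *index* $j=J-a-1\ge2$.

Let $\theta_j$ be the probability of reaching the leaf of index $j$ when descending from the root through uniformly random children. The chain $T$ is the concatenation, over all leaves, of $\lceil HN\theta_j\rceil$ copies of $Y_j$. There are at most $HN+J\le2HN$ copies in all.

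A walk crosses $Y_j$ by going forward over $Z_J$, backward over $Z_j$ and forward over $Z_J$. Its dictionary has size at most $2N$. Hence

$$\mathrm{Walk}(T)\le 8HN.$$

We show that every tiling costs at least $kHN/2$. We may assume that its dictionary satisfies $\|D\|\le kN$.

**3. Flagged children.** Consider an internal node with start $a$ and radius $R$, and put $r=R/8$. For each $w\in D$ with $|w|\ge3r$, record the following residues modulo $r$ whenever they are defined:

- (i) $-\varphi(w[\,|w|-3r,\ |w|-r\,])$;
- (ii) $\varphi(w[r,3r])$;
- (iii) $\varphi(w[g+4r,g+6r])-\varphi(w[g,g+2r])$, for each multiple $g$ of $r$.

Represent the residues in $[0,r)$. A nonzero residue $z$ *flags* the child that owns $J-\lfloor\log z\rfloor$, if there is one.

A word gives at most $2+|w|/r\le2|w|/r$ residues. Since $a\ge k+5$, the number of flagged children is at most

$$2\|D\|/r\le16k\,2^a\le 4^a/2.$$

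**4. An unflagged child forces a cut.** Consider an unflagged child, of radius $R'$, and a leaf of index $j$ in its subtree. We claim that every copy of $Y_j$ has a tile endpoint $x$, in the coordinates of that copy, with

$$R'\le|x-N|<R.\tag{1}$$

We have $2^j\le R'/2$ and $R'\le r/4$, and $[N-R,N+R]$ lies in the interior of the copy. Suppose that no endpoint satisfies (1).

*Case 1: no endpoint satisfies $|x-N|<R'$.* Then one tile contains $[N-R,N+R]$. Choose $g\in(N-4r,N-3r]$ whose distance from the beginning of this tile is a multiple of $r$. The window $[g,g+2r]$ lies in the first copy of $Z_J$, and $[g+4r,g+6r]$ lies in the second. So (iii) records $2^j$.

*Case 2: some endpoint satisfies $|x-N|<R'$.* Let $p$ be the first such endpoint and $q$ the last. The tile ending at $p$ and the tile beginning at $q$ both have length at least $R-R'\ge3r$. The window $[p-3r,p-r]$ lies in the first copy of $Z_J$, so (i) records $N-p$ modulo $r$. The window $[q+r,q+3r]$ lies in the second, so (ii) records $q-N+2^j$ modulo $r$. These two integers are smaller than $2R'<r$, and their sum is at least $2^j$.

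In both cases a residue $z$ with $2^{j-1}\le z<2R'$ is recorded. Then $J-\lfloor\log z\rfloor$ is at least the start of the child and at most $J-j+1$, the last integer owned by the leaf. The child is therefore flagged, a contradiction.

**5. Counting.** Along a path from the root to a leaf, the sets (1) are disjoint. A random descent visits at least $k/2$ unflagged children in expectation. Summing over the copies gives at least $kHN/2$ tiles, so $\mathrm{Tile}(T)\ge\frac k{16}\mathrm{Walk}(T)$.

It remains to bound the length. We have $A_2(a)=2^{a+1}(a+1)-1$, so $A_3(a)\ge4^a$. We claim that $E_h(a)\le A_{2h+3}(a)$ for $a\ge2$. This holds for $h=0$, and with $s=2h+3$ the induction step is

$$E_{h+1}(a)\le A_s^{(4^a+1)}(4^a)=A_{s+1}(4^a)\le A_{s+1}^{(2)}(a)\le A_{s+2}(a).$$

Since $A_s(1)\ge s+2$ for every $s$, we get $J+1\le A_{2k+3}(k+6)\le A_{2k+4}(1)$. Therefore $n\le H\,4^{J+1}\le H\cdot A_{2k+5}(1)$. ■

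### 7.2. Proof of Proposition 2, lower bound

Put $\mu=3k$, $\mu_i=\mu^{3^i}$ and $N=\mu_{k+1}$. Let $T$ be the letter $b$ followed by $H$ copies of $a^\ell b$ for each $\ell=N+1,\dots,2N$. Its length is at most $4HN^2$. Covering each $a^\ell$ by two occurrences of $a^N$ gives $\mathrm{Cover}(T)\le5HN$.

We show that every tiling costs at least $kHN/2$. Again we may assume $\|D\|\le kN$. Then $ba^\ell b$ occurs in a word of $D$ for at most $k\le N/4$ values of $\ell$.

For any other $\ell$, each tile that overlaps a maximal sequence $a^\ell$ meets it in the tile's longest prefix or longest suffix of $a$'s. Let $B$ consist of 1 and the lengths of all such prefixes and suffixes in $D$. Its elements sum to at most $2kN+1\le\mu N$. In particular, at most $\mu\mu_i$ of them exceed $N/\mu_i$.

We count the sums of at most $k$ elements of $B$. Pad such a sum with zeros and order its terms as $b_1\ge\dots\ge b_{k+1}=0$. Let $i$ be the least index with $b_i\le N/\mu_i$. The number of choices for the earlier terms is at most

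$$\prod_{1\le j<i}\mu\mu_j=\mu^{\,i-1+(3^i-3)/2}\le\mu_i/\mu^3.$$

The other terms sum to at most $kN/\mu_i$, so their sum takes at most $2kN/\mu_i$ values. Over all $i$, there are at most $2k(k+1)N/\mu^3\le N/4$ sums.

Hence, for at least $N/2$ values of $\ell$, each of the $H$ sequences $a^\ell$ has at least $k$ tile endpoints in its interior. The tiling has at least $kHN/2$ tiles. ■

### 7.3. Tools for the upper bounds

Throughout, $(\sigma,\eta)$ denotes either $(\alpha(n),\alpha(n))$ or $(1,\log\log n)$. The first entry bounds the growth of the dictionary, and the second bounds the growth of the number of intervals.

**Lemma 1 (Shortcuts).** *For $J\le\log n+1$, there is a set of pairs $(i,j)$ with $0\le i<j\le J$ and $\sum_{(i,j)}2^j=O(\sigma2^J)$ such that any two indices are joined by a monotone path of $O(\eta)$ pairs.*

*Proof.* Use the coordinate $d=J+1-j\ge1$. Link $d$ to $A_k^{(t)}(d)$ for all $k<\sigma$ and $1\le t\le d+1$, whenever this value is in range. The total weight is at most $\sum_d\sigma(d+1)2^{J+1-d}=O(\sigma2^J)$.

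If $\sigma=1$, one link leads from $d$ to any larger value up to $2d+1$, so $O(\log\log n)$ links suffice.

Let $\sigma=\alpha(n)$. If $d\le d'<A_{k+1}(d)$, move to the largest iterate $e=A_k^{(t)}(d)\le d'$, where $t\ge0$. Then $e\le d'<A_k(e)$. Initially $d'<n\le A_\sigma(d)$, so at most $\sigma$ moves reach $d'$. ■

For a cut point $x$ of a word $u$, put $\delta(x)=\min(x,|u|-x)$.

**Lemma 2 (Ranges).** *Let $|u|\le n$, and let $K$ be a set of cut points of $u$. There is a dictionary of size $O(\sigma|u|+\sum_{x\in K}\delta(x))$ such that each $u[x,y]$ with $x<y$ in $K$ is a concatenation of $O(\eta)$ dictionary words and letters.*

*Proof.* Add $1$, $|u|-1$ and $\lfloor|u|/2\rfloor$ to $K$. By symmetry it suffices to treat the left half, with $1\le x<y$.

Take the words $u[2^i,2^j]$ for the pairs of Lemma 1, where $2^J$ is the largest power of 2 in this half. For each $x\in K$ and each $2^t\le x$, also take the factors between $x$ and the nearest multiple of $2^t$ on either side, when they fit in the half. These factors have total length at most $4x$.

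If $[x,y]$ contains a power of 2, go from $x$ to the first one, follow shortcuts to the last one, and go on to $y$. Otherwise, let $c\in[x,y]$ be divisible by the highest power $2^t$. Then $2^t\le x$, and $c$ is the only multiple of $2^t$ in $[x,y]$. So both $u[x,c]$ and $u[c,y]$ are available. ■

For a set $B$ of positive integers, $\|B\|$ denotes the sum of its elements. The sums below may repeat terms.

**Lemma 3 (Exponents).**

- (a) *Let $1\in B\subseteq\{1,\dots,n\}$. There is a set $B'$ with $\|B'\|=O(\sigma\|B\|)$ such that every positive signed sum of $k$ elements of $B$ is a sum of $O(\eta k)$ elements of $B'$.*
- (b) *Let $b\le n$. There is a set $B'$ with $\|B'\|=O(b)$ such that every positive integer up to $kb$ is a sum of $O(k\log\log n)$ elements of $B'$.*

*In both cases $B'$ does not depend on $k$.*

*Proof.* (a) Put $J=\lceil\log\max B\rceil$. Let $B'$ contain the powers $2^j$ for $j\le J$, the differences $2^j-2^i$ for the pairs of Lemma 1, and the nonzero residues of $\pm b$ modulo $2^t$ for $b\in B$ and $t\le\lceil\log b\rceil$. The residues for one $b$ sum to at most $8b$, which gives the size bound.

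Let $f>0$ be a signed sum of $k$ terms. If $f<2k$, use ones. Otherwise choose $t$ with $2k2^t\le f<4k2^t$, and note that $t<J$. For a term $\pm b$, put $i=\lceil\log b\rceil$.

- If $i\ge t$, replace the term by its residue modulo $2^t$.
- If $i<t$, write it as $r+q2^i$ with $0\le r<2^i$ and $q\in\{-1,0,1\}$. When $q=-1$, replace $-2^i$ by $2^t-2^i$.

Each new term is congruent to the old one modulo $2^t$, lies in $[0,2^{t+1})$, and is a sum of $O(\eta)$ elements of $B'$. Subtracting the new terms from $f$ leaves $c\,2^t$ with $0\le c<4k$.

(b) Let $2^{J-1}\le b<2^J$. Put $d_0=0$, $d_1=1$ and $d_{s+1}=\min(J,\lceil3d_s/2\rceil)$, stopping when $J$ is reached. For each $s$, take the positive multiples of $2^{J-d_{s+1}}$ below $2^{J-d_s}$. Their sum is at most $2^{J+d_{s+1}-2d_s}\le2^{J+1-d_s/2}$, so the total is $O(b)$. Cutting the binary expansion of an integer $f\le b$ at the positions $d_s$ expresses it with $O(\log\log n)$ of these numbers. An integer up to $kb$ is a sum of at most $k$ such integers. ■

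**A hierarchy of phrases.** We now apply restricted recompression [11, 12]. Initially the *phrases* are the letters of $T$. In stage $j=0,1,\dots,\lceil\log_{8/7}n\rceil$, a word is *short* if its length is at most $\ell_j=(8/7)^j$. Each stage has two rounds.

- *Run round.* Delete every boundary between two short phrases that spell the same word. The phrases so created are called *runs*.
- *Pair round.* Colour each word L or R, afresh, uniformly and independently. Delete every boundary that has a short L phrase on its left and a short R phrase on its right.

The phrases of all rounds form a forest under inclusion. A *segment* is a phrase or a union of consecutive children of a run. Given a family of segments, group them by the transitive closure of overlap. The union of a group is called a *unit*.

**Lemma 4 (Units).** *If a group has more than one inclusion-maximal member, there is a run $X$ such that each maximal member is a union of at least two, but not all, of the children of $X$.*

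*Proof.* Order the maximal members from left to right. Consecutive members $I,I'$ overlap. Let $X,X'$ be the smallest phrases that contain them. These phrases overlap, so they are nested.

If $X'\subsetneq X$, then $X'$ lies in a child of $X$. That child overlaps $I$ and so lies in $I$, which gives $I'\subseteq I$, a contradiction. By symmetry, $X=X'$. Neither member equals $X$, so neither is a phrase, and the claim follows. ■

**Lemma 5 (Blocks).** *Each factor $u$ of $T$ can be cut into* blocks*, at a set $K(u)\ni0,|u|$ that depends only on $u$ and on the colours, with the following properties.*

1. *Each block consists of one or more equal* pieces*. In every occurrence of $u$, these pieces are phrases. If there are several, they are consecutive children of a run.*
2. *The quantity $\Delta(u)=\sum_{x\in K(u)}\delta(x)$ has expectation $O(|u|)$, and $|K(u)|$ has expectation $O(\log n)$.*

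*Proof.* We maintain a *core* of $u$, divided into pieces that are current phrases in every occurrence. Initially it is all of $u$, divided into letters.

An end of the core is *protected* if the piece at that end is not short, or if the last block detached at that end is not short. Before each round, we treat each unprotected end in turn, as long as the core is nonempty.

- In a run round, detach as a block the maximal sequence of equal pieces at that end.
- In a pair round, detach the first piece (at the left end) if it is coloured R, or the last piece (at the right end) if it is coloured L.

The ends of the remaining core survive the round in every occurrence. At an unprotected end, this follows from the rule just given. At a protected end, one adjacent phrase is not short, because a detached block lies in a single phrase once its round is over. Inside the core, the round acts identically in all occurrences.

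We stop at the first stage with $\ell_j\ge|u|$ and make each remaining piece a block. Property 1 follows.

Let $b_1,\dots,b_s$ be the blocks detached on the left, and let $j(i)$ be the stage at which $b_i$ is detached. Protection ensures $|b_i|\le\ell_{j(i+1)}$ for $i<s$. At most two of these blocks are detached per stage, so $|b_1\cdots b_i|\le16\ell_{j(i+1)}$. These bounds sum to $O(|u|)$, and the cut after $b_s$ adds at most $|u|$. The right side is symmetric. It remains to show that the final core has $O(1)$ internal boundaries in expectation.

After a run round, adjacent short phrases spell different words. To see this, note that the fate of a boundary depends only on the words of its two adjacent phrases. Hence equal words whose endpoints have survived have been divided identically at all times. Two equal adjacent short phrases would thus have consisted of copies of the same short word before the round, and the boundary between them would have been deleted.

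Let $c_j$ be the number of internal boundaries of the core before stage $j$. In the pair round, at most $2|u|/\ell_j$ boundaries touch a piece that is not short. Each other boundary is deleted with probability $1/4$. Thus

$$\mathbb E\,c_{j+1}\le\tfrac34\,\mathbb E\,c_j+\frac{|u|}{2\ell_j}.$$

By induction $\mathbb E\,c_j\le4|u|/\ell_j$, which is at most 4 when we stop. ■

### 7.4. Proof of the upper bounds in Propositions 1 and 2

Both bounds follow from the next lemma.

**Lemma 6 (Removing overlaps).** *A cover with $m$ intervals and dictionary $D$ can be converted, in randomized polynomial time, into a tiling with $O(m\log\log n)$ tiles and expected dictionary size $O(\|D\|)$. A walk can be converted into a tiling with $O(\alpha(n)m)$ tiles and expected dictionary size $O(\alpha(n)\|D\|)$.*

*Proof.* Take $(\sigma,\eta)=(1,\log\log n)$ for a cover and $(\alpha(n),\alpha(n))$ for a walk. Put $\Lambda=\|D\|+\sum_{u\in D}\Delta(u)$. By Lemma 5, $\mathbb E\,\Lambda=O(\|D\|)$. We construct $O(\eta m)$ tiles with a dictionary of size $O(\sigma\Lambda)$.

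**1. Reduction to periodic units.** Cut each given interval into the blocks of its word. These blocks are segments, and their units partition $T$. For each endpoint of a given interval, mark it if it is a unit boundary. Otherwise, mark both ends of the unit that contains it.

The marks divide $T$ into at most $4m$ parts. Each part is a single unit or has no endpoint in its interior. In the second case it lies within one given interval.

Suppose a part lies within a given interval that spells $u$. Its ends are unit boundaries, so they correspond to points of $K(u)$. Applying Lemma 2 to every $u\in D$ handles all such parts, with $O(\eta)$ tiles each and a dictionary of size $O(\sigma\Lambda)$.

Each remaining part is a unit $U$ that lies in no given interval. Call it *critical*, and let $k_U$ be the number of given intervals that overlap it. Each of them has an endpoint in the interior of $U$, so

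$$\sum_U k_U\le2m.\tag{2}$$

A critical unit is not a block. By Lemma 4, it spells a power of a primitive word $\pi$ that is also the primitive root of a block of a word of $D$. The distinct words $\pi$ therefore have total length at most $\|D\|$.

Write $\pi=\pi'\pi''$ so that $\rho=\pi''\pi'$ is its lexicographically least rotation. Then $U$ spells $\pi'\rho^f\pi''$, where $f=|U|/|\rho|-1$. Add all the words $\pi'$ and $\pi''$ to the dictionary. It remains to tile $\rho^f$ with $O(\eta k_U)$ tiles.

**2. Traces.** The *trace* of a given interval on a critical unit $U$ is their intersection, when it contains a letter. If the interval spells $u$, its trace is a prefix or a suffix of $u$, cut at a point of $K(u)$. Call it *long for $\rho$* if its length is at least $3|\rho|$.

We use the theorem of Fine and Wilf [15]: a word with periods $p$ and $q$, of length at least $p+q$, has period $\gcd(p,q)$. Let $t$ and $\tilde t$ be prefix traces of $u$ that are long for $\rho\ne\tilde\rho$, where $|\rho|\le|\tilde\rho|$. The words $\rho$ and $\tilde\rho$ are primitive and are not rotations of each other. Hence

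$$\min(|t|,|\tilde t|)<|\rho|+|\tilde\rho|\le\tfrac23|\tilde t|.$$

So each prefix of $u$ is long for at most one $\rho$. Moreover, if $L(u,\rho)$ is the greatest length of a prefix trace of $u$ that is long for $\rho$, these lengths decrease geometrically, and

$$\sum_\rho L(u,\rho)\le3|u|.\tag{3}$$

The same statements hold for suffixes, which we treat symmetrically below.

**3. Covers.** For each $\rho$, let $b_\rho\ge3$ be the least integer such that all traces on the critical units of $\rho$ have length at most $b_\rho|\rho|$. By (3), $\sum_\rho b_\rho|\rho|=O(\|D\|)$.

Apply Lemma 3(b) to $b_\rho$, and add the words $\rho^e$ for $e\in B'$. Their total length is $O(\|D\|)$. The traces cover $U$, so $f\le k_Ub_\rho$. Thus $O(k_U\log\log n)$ tiles suffice.

**4. Walks.** Project each point of the walk to the nearest cut point of $U$. The projected walk goes from one end of $U$ to the other. Hence $|U|$ is a signed sum of the lengths of the $k_U$ traces.

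Consider a prefix trace $u[0,x]$ that is long for $\rho$. If $x\le|u|/2$, its length is $\delta(x)$, and we record $x$. Otherwise its length is $L(u,\rho)-z$ with $0\le z\le\delta(x)$, and we record $L(u,\rho)$ and $z$.

Let $B_\rho$ consist of 1 and the positive values of $\lfloor v/|\rho|\rfloor$, where $v$ ranges over the numbers recorded for $\rho$. By step 2,

$$\sum_\rho|\rho|\,\|B_\rho\|=O(\Lambda).$$

In the expression for $|U|/|\rho|$, the rounding errors and the traces that are not long contribute $O(k_U)$ in total, which can be made up with ones. So $f$ is a signed sum of $O(k_U)$ elements of $B_\rho$.

Apply Lemma 3(a) to each $B_\rho$, and add the words $\rho^e$ for $e\in B'$. Their total length is $O(\sigma\Lambda)$, and they tile $\rho^f$ with $O(\eta k_U)$ tiles.

In both cases, (2) completes the count. Every step can be carried out in polynomial time. ■

### 7.5. Proof of Proposition 3

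Let $S=\sum_{|w|\ge2}|w|y_w$ and $P=\sum_Ix_I\ge1$, so that (LP) has value $HS+P$.

**1. Stretches.** The total endpoint weight is $2P$. For each stretch except the last, its interior and its right end together have weight more than $1/2$. So there are at most $4P+1$ stretches.

For a stretch $Q$, let $W(Q)$ be the set of words that have an occurrence containing $Q$. The intervals that contain the first letter of $Q$ have total weight 1. Those that do not contain $Q$ have an endpoint in its interior, so they weigh at most $1/2$. The second constraint of (LP) gives

$$\sum_{w\in W(Q)}y_w\ge\tfrac12.\tag{4}$$

**2. Cells.** Cut each stretch into blocks by Lemma 5. A block of $e$ pieces, with $2^t\le e<2^{t+1}$, gives two *cells*: its first $2^t$ pieces and its last $2^t$ pieces. Call a cell *selected* if it causes a word to be added to $D_1$. Selected cells spell distinct words.

Fix a word $w$. We claim that the selected cells whose stretch $Q$ has $w\in W(Q)$ have total length at most $2|w|$.

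For each such cell, choose an occurrence of $w$ that contains its stretch, and translate it onto one fixed occurrence of $w$. By Lemma 5, the images of the cells are segments. No image contains another. Otherwise the shorter cell would lie in an occurrence of the word of the longer one, and would not have been selected.

By Lemma 4, each unit of images is a single image or consists of unions of children of one run. In the second case, the numbers of children are distinct powers of 2. In both cases the images in a unit have total length at most twice that of the unit. The units are disjoint, which proves the claim.

Multiplying the claim by $y_w$, summing over $w$ and using (4), we obtain $\|D_1\|\le4S$.

**3. Cost.** We have $\mathbb E\|D_2\|\le2S\ln\ln n$. By (4), a stretch $Q$ of length at least 2 has $D_2\cap W(Q)=\emptyset$ with probability at most $1/\ln n$. This event is independent of the colours, and the expected number of cells of $Q$ is $O(\log n)$. So step 5 uses $O(1)$ intervals per stretch in expectation.

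The cover therefore has $O(P)$ intervals and dictionary size $O(S\log\log n)$, both in expectation. Lemma 6, applied with fresh colours, multiplies the first quantity by $O(\log\log n)$ and the second by $O(1)$. The expected cost of the tiling is $O(\log\log n)\cdot(HS+P)$. The program has polynomial size, and so the running time is polynomial.

**4. Integrality gap.** Take the chain of Section 7.2. Give weight 1 to each letter $b$, and cut each maximal sequence $a^\ell$ at a uniformly random interior point. Every resulting interval of $a$'s has weight at most $1/N$, and a letter lies in at most two such intervals with the same word. So $y_b=1$ and $y_{a^i}=2/N$ for $i<2N$ are feasible. This solution has value at most $8HN$, while every tiling costs at least $kHN/2$. For fixed $H$, we have $k=\Omega(\log\log n)$. ■
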